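# A sharp criterion for strong convergence of simultaneous and semi-alternating projection algorithms for split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Jiang proved that four projection algorithms for the consistent split equality problem $x\in C$, $y\in Q$, $Ax=By$ converge weakly. We prove that the same algorithms, without modification, converge strongly whenever the cone generated by $AC-BQ$ is a linear subspace. This subspace need not be closed, and no compactness, interior point or error bound is assumed. The condition is the weakest one that can be expressed through the sets $AC$ and $BQ$: if it fails, each algorithm fails to converge strongly on some problem with the same sets $AC$ and $BQ$. As applications, we show that the corresponding condition gives strong convergence of the CQ algorithm, of alternating projections, and of FISTA for convexly constrained least squares.

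**MSC:** 47J25; 65K10; 90C25

**Keywords:** split equality problem; projection and contraction algorithm; strong convergence; intrinsic core; Fejér monotonicity; FISTA

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces. Given nonempty closed convex sets $C\subseteq H_1$, $Q\subseteq H_2$ and bounded linear operators $A:H_1\to H_3$, $B:H_2\to H_3$, Moudafi's split equality problem (SEP) [1] is to

$$\text{find } x\in C,\ y\in Q \text{ with } Ax=By. \tag{1}$$

It arises in domain decomposition, game theory and radiation therapy. We write

$$H=H_1\times H_2,\qquad S=C\times Q,\qquad K(x,y)=Ax-By,$$

and we assume that the solution set $\Gamma=S\cap\ker K$ is nonempty.

The basic method for (1) is the simultaneous iteration [2]

$$z^{k+1}=P_S(z^k-\beta K^*Kz^k), \tag{2}$$

whose stepsize depends on $\|K\|$. Building on projection and contraction methods [3], Dong and Jiang [4] proposed two simultaneous and two semi-alternating algorithms which need no operator norm. These are Algorithms 3.1(I), 3.1(II), 3.2(I) and 3.2(II) of [4], and they can be written together as follows.

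**Algorithm 1.1** Fix $\sigma_0>0$, $\alpha,\theta,\mu\in(0,1)$, $\gamma\in(0,2)$ and $z^0\in H$. Given $z^k=(x^k,y^k)$ and a trial value $\beta$, form $w=(\bar x,\bar y)$ by

$$\bar x=P_C\big(x^k-\beta A^*(Ax^k-By^k)\big),\qquad \bar y=P_Q\big(y^k+\beta B^*(A\tilde x-By^k)\big). \tag{3}$$

In the *simultaneous* version, $\tilde x=x^k$ and $T=K^*K$. In the *semi-alternating* version, $\tilde x=\bar x$ and $T(x,y)=(A^*(Ax-By),B^*By)$. Let $\beta_k$ be the first of $\sigma_k,\sigma_k\alpha,\sigma_k\alpha^2,\dots$ for which

$$\beta\|T(z^k-w)\|\le\theta\|z^k-w\|, \tag{4}$$

and let $w^k$ be the corresponding point. Put

$$d^k=z^k-w^k-\beta_kT(z^k-w^k),\qquad \rho_k=\frac{\langle z^k-w^k,d^k\rangle+\beta_k\|Kw^k\|^2}{\|d^k\|^2}, \tag{5}$$

with $\rho_k=1$ if $d^k=0$. Update by

$$\text{(I)}\quad z^{k+1}=z^k-\gamma\rho_kd^k\qquad\text{or}\qquad\text{(II)}\quad z^{k+1}=P_S(z^k-\gamma\beta_k\rho_kK^*Kw^k). \tag{6}$$

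Set $\sigma_{k+1}=\sigma_0$ if $\beta_k\|K^*K(z^{k+1}-z^k)\|\le\mu\|z^{k+1}-z^k\|$, and $\sigma_{k+1}=\beta_k$ otherwise.

The main results of [4] (Theorems 3.1–3.4 there) are a contraction inequality for consecutive iterates and weak convergence of all four versions. This paper asks when the convergence is strong.

Hundal [5] showed that alternating projections may converge only weakly, and an example for FISTA is given in [6]. Strong convergence can be forced by changing the method, for example by a Tikhonov term [7]. For unchanged methods of projection or gradient type, the closest positive results are of three kinds.

- *Affine sets.* The model is von Neumann's theorem [8]. Bartz, Bauschke, Gao and Moursi [9]proved strong convergence of FISTA for affinely constrained quadratic problems.
- *Symmetry about one fixed solution.* This goes back to Bruck [10] and to Baillon, Bruck and Reich [11]. See [12] for a weakened form of symmetry and [13] for inertial dynamics.
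- *Regularity.* Bauschke and Borwein [14] obtained strong or linear convergence from compactness, interiority and error bounds. For the SEP, see [15].

We work under the purely algebraic condition

$$\operatorname{cone}(AC-BQ)=\{t(Ax-By):t\ge0,\ x\in C,\ y\in Q\}\ \text{ is a linear subspace.} \tag{7}$$

Equivalently, $0$ lies in the intrinsic core of $AC-BQ$. Condition (7) holds for affine sets, for sets symmetric about a solution, and under the usual interiority conditions. It also holds for problems that are neither affine, symmetric nor boundedly regular (Example 5.2). Our results are the following.

1. Under (7), all four versions of Algorithm 1.1 converge strongly, with a quantitative bound on the oscillation of the iterates (Theorem 3.1).
2. If (7) fails, each version converges only weakly on some problem with the same sets $AC$ and $BQ$ (Theorem 3.2). This concerns a class of problems; an individual problem may violate (7) and still give strong convergence.
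3. The corresponding condition is sufficient for the CQ algorithm, alternating projections and FISTA (Section 4).

To our knowledge, sufficiency of (7) without closedness is new even for alternating projections. Symmetry arguments reflect the iterates through a fixed solution. Condition (7) supplies only a centre that moves with the iterate, and Lemma 2.5 controls this movement.

Section 2 collects the tools and Section 3 proves the two main theorems. Section 4 treats the split feasibility problem and FISTA. Section 5 gives examples.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. A sequence $(z^k)$ is *Fejér monotone* with respect to a set $\Gamma$ if $\|z^k-p\|$ is nonincreasing for each $p\in\Gamma$. The first two lemmas are standard [16].

**Lemma 2.1** *Let $D$ be a nonempty closed convex subset of a Hilbert space. Then $P_D$ is nonexpansive, and for all $z$ and all $u\in D$,*

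$$\langle z-P_Dz,u-P_Dz\rangle\le0,\qquad \|P_Dz-u\|^2\le\|z-u\|^2-\|z-P_Dz\|^2.$$

*If $D$ is a cone, then*

$$\|P_Dz\|=\max\{\langle z,u\rangle:u\in D,\ \|u\|\le1\},\qquad \|P_Dz\|^2=\|z\|^2-\operatorname{dist}(z,D)^2.$$

**Lemma 2.2** *If $(z^k)$ is Fejér monotone with respect to $\Gamma\neq\emptyset$ and all its weak cluster points lie in $\Gamma$, then it converges weakly to a point of $\Gamma$.*

**Lemma 2.3** *Suppose that real numbers satisfy $a_k\le(1-s_k)a_{k-1}+s_k\varepsilon_k$, where $s_k\in(0,1]$ and $\sum s_k=\infty$. Then $\limsup a_k\le\limsup\varepsilon_k$.*

*Proof* If $\varepsilon>\limsup\varepsilon_k$, then $(a_k-\varepsilon)_+\le(1-s_k)(a_{k-1}-\varepsilon)_+$ for large $k$. □

The next lemma makes (7) uniform on bounded sets. It is an argument of open mapping type; compare Robinson [17].

**Lemma 2.4** *Let $S\ni0$ be a closed convex subset of a Hilbert space, and let $K$ be a bounded linear operator into a Hilbert space. Suppose that $V=\operatorname{cone}K(S)$ is a subspace. For $R>0$ put $S_R=\{z\in S:\|z\|\le R\}$. Then*

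$$-cK(S_R)\subseteq K(S_R) \tag{8}$$

*for all sufficiently small $c>0$. If $V$ is closed, then $K(S_R)$ is a neighbourhood of $0$ in $V$.*

*Proof* The set $D=K(S_R)$ is convex and weakly compact, contains $0$, and generates the cone $V$. So it suffices to find one $c>0$.

Suppose there is none. Choose $b_n\in D$ with $-4^{-n}b_n\notin D$, and put $b=\sum_{n\ge1}2^{-n}b_n$. Then $b$ and all the vectors $b-2^{-n}b_n$ lie in $D$. Since $-b\in V$, we have $-\varepsilon b\in D$ for some $\varepsilon\in(0,1]$. Hence

$$-\varepsilon2^{-n-1}b_n=\tfrac12(-\varepsilon b)+\tfrac12\varepsilon(b-2^{-n}b_n)\in D.$$

For large $n$ this gives $-4^{-n}b_n\in D$, a contradiction.

If $V=\bigcup_n nD$ is closed, Baire's theorem gives an interior point $b$ of $D$ relative to $V$. As $-cb\in D$, the origin is also an interior point. □

The following estimate holds for every Fejér monotone sequence. Its proof adapts the classical use of the Hilbert matrix to show that triangular truncation grows logarithmically [18].

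**Lemma 2.5** *Let $(z^k)$ be Fejér monotone with respect to $\Gamma\ni0$, with $\|z^0\|\le R$. Let $N\ge1$ and $k_0<\dots<k_N$, and let $p_1,\dots,p_N\in\Gamma$ have norms at most $R$. Then*

$$\frac1N\sum_{j=1}^N\big(\|z^{k_{j-1}}-p_j\|^2-\|z^{k_j}-p_j\|^2\big)\le\frac{19R^2}{\log(2N+1)}.$$

*Proof* Write $z_i=z^{k_i}$ and $a_i=\|z_{i-1}\|^2-\|z_i\|^2$. Then $\|z_i\|\le R$, $a_i\ge0$ and $\sum a_i\le R^2$. For $1\le i,j\le N$,

$$b_{ij}:=\|z_{i-1}-p_j\|^2-\|z_i-p_j\|^2=a_i+2\langle z_i-z_{i-1},p_j\rangle\ge0.$$

For integers $|s|<N$ define $\kappa(s)=\sum_{t=|s|}^{N-1}(t+\frac12)^{-1}$. Then

$$\kappa(0)\ge\log(2N+1),\qquad \sum_{s=0}^{N-1}\kappa(s)\le2N,\qquad \kappa(s)-\kappa(s+1)=\frac1{s+1/2}.$$

Summation by parts gives

$$\sum_{i=1}^N\kappa(i-j)(z_i-z_{i-1})=\kappa(N-j)z_N-\kappa(1-j)z_0+\sum_{i=1}^{N-1}\frac{z_i}{i-j+1/2}.$$

Pair this with $p_j$ and sum over $j$. The first two terms contribute at most $4NR^2$. The last contributes at most $\pi NR^2$, by Hilbert's inequality

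$$\Big|\sum_{i,j}\frac{\langle z_i,p_j\rangle}{i-j+1/2}\Big|\le\pi\Big(\sum_i\|z_i\|^2\Big)^{1/2}\Big(\sum_j\|p_j\|^2\Big)^{1/2}.$$

This inequality follows from $(s+\frac12)^{-1}=\frac12\int_0^{2\pi}\sin((s+\frac12)t)\,dt$, the Cauchy–Schwarz inequality and Parseval's identity.

Also $\sum_{i,j}\kappa(i-j)a_i\le4NR^2$. Since every $b_{ij}$ is nonnegative,

$$\kappa(0)\sum_jb_{jj}\le\sum_{i,j}\kappa(i-j)b_{ij}\le(12+2\pi)NR^2\le19NR^2.\qquad\square$$

## 3 Main results

### 3.1 Strong convergence

We first isolate the property of Algorithm 1.1 that the proof uses. In Definition 3.1, Lemma 3.2 and Proposition 3.1, $S$ may be any closed convex subset of a Hilbert space, and $K$ any bounded linear operator into a Hilbert space, with $\Gamma=S\cap\ker K\ne\emptyset$.

**Definition 3.1** A sequence $(z^k)$ is *admissible*, with constants $\tau>0$ and $\lambda\ge1$, if there are $w^k\in S$, $r_k\ge0$ and $\tau_k\ge\tau$ such that

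$$\max\{\|Kw^k\|,\|z^k-w^k\|\}\le\lambda r_k, \tag{9}$$

$$\|z^{k+1}-u\|^2\le\|z^k-u\|^2-\tau_kr_k\big(r_k-\lambda\|Ku\|\big)\qquad\text{for all }u\in S. \tag{10}$$

The computation below follows [4], but it keeps an arbitrary point $u\in S$ in place of a solution.

**Lemma 3.1** *Each version of Algorithm 1.1 generates an admissible sequence, with*

$$\lambda=\max\Big\{\frac2{2-\gamma},\sqrt{\frac{\sigma_0}{1-\theta}}\Big\},\qquad \tau=\gamma(2-\gamma)\frac{1-\theta}{(1+\theta)^2}\min\Big\{\sigma_0,\frac{\alpha\theta}{\|T\|}\Big\}.$$

*Proof* Inequality (4) holds once $\beta\|T\|\le\theta$. So the search is finite, and induction gives

$$\min\{\sigma_0,\alpha\theta/\|T\|\}\le\beta_k\le\sigma_0.$$

We drop the index $k$ and write $z^+=z^{k+1}$. In both versions, (3) reads

$$w=P_S\big(z-\beta K^*Kw-\beta T(z-w)\big)=P_S(w+d-\beta K^*Kw).$$

By Lemma 2.1,

$$\langle d-\beta K^*Kw,u-w\rangle\le0\qquad(u\in S). \tag{11}$$

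Put $\varphi=\langle z-w,d\rangle+\beta\|Kw\|^2$. From (4),

$$\varphi\ge(1-\theta)\|z-w\|^2+\beta\|Kw\|^2,\qquad (1-\theta)\|z-w\|\le\|d\|\le(1+\theta)\|z-w\|. \tag{12}$$

If $d=0$, then (11) with $u\in\Gamma$ gives $Kw=0$, so $\varphi=0$. In every case, therefore, $\rho\|d\|^2=\varphi$ and $\rho\ge(1-\theta)/(1+\theta)^2$.

We claim that, for $u\in S$,

$$\|z^+-u\|^2\le\|z-u\|^2-\gamma(2-\gamma)\rho\varphi+2\gamma\rho\beta\langle Kw,Ku\rangle. \tag{13}$$

For update (I), (11) gives $\langle d,z-u\rangle\ge\varphi-\beta\langle Kw,Ku\rangle$, and (13) follows by expanding the square.

For update (II), Lemma 2.1 gives

$$\|z^+-u\|^2\le\|z-u\|^2-\|z^+-z\|^2-2\gamma\rho\beta\langle K^*Kw,z^+-u\rangle.$$

Applying (11) at $z^+\in S$, we get

$$\beta\langle K^*Kw,z^+-u\rangle\ge\langle d,z^+-z\rangle+\varphi-\beta\langle Kw,Ku\rangle.$$

Since $-\|z^+-z\|^2-2\gamma\rho\langle d,z^+-z\rangle\le\gamma^2\rho\varphi$, (13) follows again.

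Now take $r_k=\sqrt{\varphi_k/\beta_k}$ and $\tau_k=\gamma(2-\gamma)\beta_k\rho_k$. Then (12) gives (9) and $\|Kw^k\|\le r_k$, so (13) gives (10). □

Let $(z^k)$ be admissible. Translation by a point of $\Gamma$ changes neither $K(S)$ nor (9) and (10), so we may assume that $0\in\Gamma$. By (10), the sequence is Fejér monotone with respect to $\Gamma$, and $\sum\tau_kr_k^2\le\|z^0\|^2$. Hence all $z^k$ and $w^k$ have norm at most $R$ for any positive

$$R\ge(1+\lambda/\sqrt\tau)\|z^0\|. \tag{14}$$

The key step extends the contraction inequality from consecutive iterates to arbitrary pairs of iterates.

**Lemma 3.2** *Let $(z^k)$ be admissible, let $0\in\Gamma$, and let $R$ satisfy (14). Suppose that (8) holds with $0<c\le\lambda^{-2}$. Then for all $k<n$ there is $p\in\Gamma$ with $\|p\|\le R$ such that*

$$\|z^k-z^n\|^2\le L\big(\|z^k-p\|^2-\|z^n-p\|^2\big),\qquad L=\frac{6+4/\tau}{c}. \tag{15}$$

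*Proof* Following a device of Hanke, Neubauer and Scherzer [19], choose $l\in\{k,\dots,n-1\}$ with $r_l$ minimal. By (8) there is $q\in S_R$ with $Kq=-cKw^l$. Then

$$p=\frac{q+cw^l}{1+c}\in\Gamma,\qquad\|p\|\le R.$$

Put $\Delta=\|z^k-p\|^2-\|z^n-p\|^2$. Summing (10) with $u=p$ and using (9), we obtain

$$\sum_{j=k}^{n-1}\tau_jr_j^2\le\Delta,\qquad\|z^l-w^l\|^2\le\frac{\lambda^2}{\tau}\Delta. \tag{16}$$

For $l\le j<n$ we have $\|Kw^l\|\le\lambda r_j$. Thus (10) with $u=w^l$ yields

$$\|z^n-w^l\|^2\le\|z^l-w^l\|^2+\lambda^2\sum_{j=l}^{n-1}\tau_jr_j^2\le\lambda^2\Big(1+\frac1\tau\Big)\Delta. \tag{17}$$

For $k\le j<l$ we have $\lambda\|Kq\|\le c\lambda^2r_l\le r_j$. Thus (10) with $u=q$ yields $\|z^l-q\|\le\|z^k-q\|$.

The function $g(u)=\|z^k-u\|^2-\|z^l-u\|^2$ is affine. We have just shown that $g(q)\ge0$, and Fejér monotonicity gives $g(p)\le\Delta$. Hence

$$c\,g(w^l)=(1+c)g(p)-g(q)\le(1+c)\Delta.$$

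Together with (16), this gives

$$\|z^k-w^l\|^2\le\Big(1+\frac1c+\frac{\lambda^2}\tau\Big)\Delta. \tag{18}$$

Inequality (15) follows from (17) and (18), since $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ and $1\le\lambda^2\le1/c$. □

**Proposition 3.1** *Let $(z^k)$ be admissible.*

(i) *It converges weakly to a point of $\Gamma$.*

(ii) *If $\operatorname{cone}K(S)$ is a subspace, the convergence is strong. Moreover, there is a constant $M$ such that, for all $N\ge1$ and $k_0<\dots<k_N$,*

$$\frac1N\sum_{j=1}^N\|z^{k_j}-z^{k_{j-1}}\|^2\le\frac M{\log(2N+1)}. \tag{19}$$

(iii) *If this subspace is closed, the convergence is R-linear.*

*Proof* Assume that $0\in\Gamma$ and fix $R$ as in (14).

(i) We have $r_k\to0$. By (9), every weak cluster point lies in $S\cap\ker K$, so Lemma 2.2 applies.

(ii) Lemma 2.4 supplies $c\le\lambda^{-2}$ satisfying (8). Apply Lemma 3.2 to each pair $k_{j-1}<k_j$, and Lemma 2.5 to the resulting points $p_j$. This proves (19) with $M=19LR^2$.

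If $(z^k)$ were not Cauchy, there would be $\varepsilon>0$ and $k_0<k_1<\cdots$ with $\|z^{k_j}-z^{k_{j-1}}\|\ge\varepsilon$ for all $j$. This contradicts (19) for large $N$.

(iii) This is the usual error bound argument [14, 17]. By Lemma 2.4, $K(S_R)$ contains a closed ball of some radius $\delta>0$ about $0$ in the subspace. Let $w\in S_R$ with $Kw\ne0$, and choose $q\in S_R$ with $Kq=-\delta Kw/\|Kw\|$. Then

$$\frac{\delta w+\|Kw\|q}{\delta+\|Kw\|}\in\Gamma,\qquad\text{so}\qquad\operatorname{dist}(w,\Gamma)\le\frac{2R}\delta\|Kw\|.$$

By (9), $\operatorname{dist}(z^k,\Gamma)\le L'r_k$ for some $L'>\sqrt\tau$. Now (10) with $u=P_\Gamma z^k$ gives

$$\operatorname{dist}(z^{k+1},\Gamma)^2\le(1-\tau/L'^2)\operatorname{dist}(z^k,\Gamma)^2.$$

Finally, Fejér monotonicity gives $\|z^k-\lim z^n\|\le2\operatorname{dist}(z^k,\Gamma)$. □

**Theorem 3.1** *Let SEP (1) be consistent and satisfy (7). Then each of the four versions of Algorithm 1.1 converges strongly to a solution from every initial point, and its iterates satisfy (19). If $\operatorname{cone}(AC-BQ)$ is also closed, the convergence is R-linear.*

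*Proof* Since $K(S)=AC-BQ$, combine Lemma 3.1 with Proposition 3.1. □

**Remark 3.1** The constant $M=19(6+4/\tau)R^2/c$ depends on the problem only through $\tau$, $R$ and $c$. By (19), a subsequence can make at most $e^{M/\varepsilon^2}$ successive jumps of length at least $\varepsilon$. The estimate does not say when these jumps occur, so it is not a rate in $k$.

### 3.2 Sharpness of the condition

**Definition 3.2** A *lifting* of $C$ is a closed convex set $\tilde C\subseteq H_1\times\ell^2$ whose image under $(x,h)\mapsto x$ is $C$. The lifted problem replaces $C$ by $\tilde C$ and $A$ by $\tilde A(x,h)=Ax$. Liftings of $Q$ are defined in the same way.

A lifting adds variables that do not enter the equation. It preserves consistency and the two sets $AC$ and $BQ$.

**Theorem 3.2** *Let SEP (1) be consistent and suppose that (7) fails. Fix a version of Algorithm 1.1, its parameters, and $(x^0,y^0)\in H$. Then there are a lifting of $C$ or of $Q$, and an initial point extending $(x^0,y^0)$, for which the iterates converge weakly but not strongly.*

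The proof turns the added variable slowly through infinitely many directions, an idea taken from Hundal's example [5]. Since the stepsizes depend on the iterates, we build the set while the algorithm runs, as in resisting oracle arguments [20].

*Proof* **Step 1. A concave function that vanishes on the solutions.** Let $W=\operatorname{cone}(AC-BQ)$ and $(x^*,y^*)\in\Gamma$. The convex cone $W$ is not a subspace, so there is $(\hat x,\hat y)\in S$ with

$$-(A\hat x-B\hat y)=-A(\hat x-x^*)+B(\hat y-y^*)\notin W.$$

One of the two terms on the right is therefore outside $W$. We treat the case $-A(\hat x-x^*)\notin W$ and lift $C$. In the other case the same argument lifts $Q$; the order of the two projections in (3) plays no role.

Define

$$\psi(x)=\max\{t\in[0,1]:x-t(\hat x-x^*)\in C\}\qquad(x\in C).$$

Since $C$ is closed and convex, $\psi$ is nonnegative, concave and upper semicontinuous. Also $\psi(\hat x)=1$. If $(x,y)\in\Gamma$, then $-\psi(x)A(\hat x-x^*)\in AC-BQ$, and hence $\psi(x)=0$.

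**Step 2. Building the set during the run.** Write the added variable as $(h,\xi)\in\ell^2\times\ell^2\cong\ell^2$. Let $(e_i)$ be the standard basis and $V_i=\operatorname{span}\{e_1,\dots,e_i\}$. Start from $h^0=e_1$ and $\xi^0=(2^{-j})_{j\ge1}$. We use constraints of two kinds:

$$\langle v,h\rangle\le\Lambda\psi(x)\quad(h\text{-cuts}),\qquad\xi_j\le\Lambda\psi(x)\quad(\xi\text{-cuts}),$$

where each cut has its own constant $\Lambda>0$. Together with $x\in C$, any family of cuts defines a closed convex set containing $C\times\{0\}$, and hence a lifting.

Run the algorithm, adding cuts one at a time. Whenever it requests a projection onto the lifted set, answer with the projection onto the set defined by the cuts added so far. Each iteration makes finitely many requests, because (4) holds for small $\beta$ whatever the answers are. We add $h$-cuts only between iterations.

Step 3 will ensure that $\psi>0$ at every answer. We can then take the constant of each new cut so large that all earlier answers satisfy it, and we always do so. The set $\tilde C$ defined by all the cuts contains every answer and lies inside every intermediate set. So every answer is also the projection onto $\tilde C$, and the run is exactly the run of the algorithm for $\tilde C$.

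For the lifted problem, the ranges of $\tilde A^*$ and $T$ have zero $(h,\xi)$-component. Every point submitted for projection in iteration $k$ therefore has component $(h^k,\xi^k)$. Moreover,

$$(h^{k+1},\xi^{k+1})=(h^k,\xi^k)+t\big((h',\xi')-(h^k,\xi^k)\big), \tag{20}$$

where $(h',\xi')$ comes from one of the answers, $t=\gamma\rho_k>0$ for (I), and $t=1$ for (II).

Let $G$ be the cone of all $h$ such that $\langle v,h\rangle\le0$ for every $h$-cut added so far. Put $\nu=\|P_Gh^k\|$. Initially $G=\ell^2$ and $\nu=1$. We record two facts.

(a) A coordinate of $h$ or $\xi$ that has occurred in no cut still has its initial value. Indeed, the projections leave it unchanged, and then so does (20).

(b) The number $\nu$ does not decrease during an iteration. Indeed, adding $g\in G$ to the $h$-component maps the current set into itself. Lemma 2.1 gives $\langle h'-h^k,g\rangle\ge0$, and (20) gives $\langle h^{k+1},g\rangle\ge\langle h^k,g\rangle$. Now use the formula for $\|P_Gh\|$ in Lemma 2.1.

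**Step 3. Keeping $\psi$ positive.** Let $a$ be the $j$th point submitted for projection, and let $X$ be the current set. Before answering, we add the cut $\xi_j\le\Lambda\psi(x)$ and obtain a set $X_\Lambda$. This is the first cut involving $\xi_j$, so the $\xi_j$-coordinate of $a$ is $2^{-j}$ by (a).

A point of $X_\Lambda$ with $\psi=0$ has $\xi_j\le0$. Since $X$ does not restrict $\xi_j$, the squared distance of such a point from $a$ is at least $\operatorname{dist}(a,X)^2+4^{-j}$.

On the other hand, for $\varepsilon\in(0,1)$ the point $(1-\varepsilon)P_Xa+\varepsilon(\hat x,0,0)$ lies in $X$ and has $\psi\ge\varepsilon$. So it lies in $X_\Lambda$ for large $\Lambda$. Hence $\operatorname{dist}(a,X_\Lambda)\to\operatorname{dist}(a,X)$ as $\Lambda\to\infty$. For all large $\Lambda$, the projection of $a$ onto $X_\Lambda$ therefore has $\psi>0$. We choose such a $\Lambda$.

**Step 4. Waiting.** Suppose that the vectors $v$ of all present $h$-cuts lie in some $V_i$, and that no further $h$-cut is added. We claim that $\operatorname{dist}(h^k,G)\to0$.

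By Steps 2 and 3, the run is that of the algorithm on a consistent lifted problem. By Lemma 3.1 and Proposition 3.1(i), it converges weakly to a solution. At that solution $\psi=0$, so its $h$-component lies in $G$. By (a), all $h^k$ lie in $V_i$, so they converge in norm. This proves the claim. Thus we can make $\operatorname{dist}(h^k,G)$ as small as we wish by waiting finitely many iterations.

**Step 5. Turning.** We add the $h$-cuts in stages $i=1,2,\dots$. At the beginning of stage $i$, the vectors of all earlier $h$-cuts lie in $V_i$. Put $n=2^{i+2}$.

Wait until $\operatorname{dist}(h^k,G)\le n^{-2}$, and call this index $k_i$. Define

$$b=\frac{h^{k_i}}{\|h^{k_i}\|}\in V_i,\qquad v_s=\frac snb-e_{i+1}\quad(0\le s\le n).$$

Add the $h$-cuts with vectors $v_1,\dots,v_n$ in this order, the first one at index $k_i$. Before each of the others, wait again until $\operatorname{dist}(h^k,G)\le n^{-2}$.

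Consider the moment when $v_s$ is added and $G$ shrinks to $G'$. Put $g=P_Gh^k$. Then $\langle v_{s-1},g\rangle\le0$. For $s\ge2$ this holds because $g\in G$, and for $s=1$ because $g\in V_i$. Also $e_{i+1}\in G$. It follows that

$$g+\frac{\|g\|}ne_{i+1}\in G',$$

so $\operatorname{dist}(g,G')\le\|g\|/n$. By Lemma 2.1,

$$\|P_{G'}h^k\|\ge\|P_{G'}g\|-n^{-2}\ge(1-n^{-2})\|g\|-n^{-2}.$$

Each cut thus lowers $\min\{\nu,1\}$ by at most $2n^{-2}$. By (b), the total loss over all stages is at most $\sum_{i\ge1}2/2^{i+2}=1/2$. Inductively, $\|h^k\|\ge\nu\ge1/2$ at all times, and in particular $b$ is well defined at every stage.

After stage $i$, the cone $G$ lies in the half-space $\{h:\langle b-e_{i+1},h\rangle\le0\}$. The distance of $h^{k_i}$ from this half-space is $\|h^{k_i}\|/\sqrt2\ge1/(2\sqrt2)$. The distance of $h^{k_{i+1}}$ from it is at most $1/256$. Therefore

$$\|h^{k_{i+1}}-h^{k_i}\|\ge\tfrac13\qquad(i\ge1).$$

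The iterates for $\tilde C$ are not Cauchy. They converge weakly by Lemma 3.1 and Proposition 3.1(i). □

Since liftings preserve (7), Theorems 3.1 and 3.2 give the following characterization.

**Corollary 3.1** *Fix a consistent SEP and a version of Algorithm 1.1 with its parameters. Then (7) holds if and only if the algorithm converges strongly, from every initial point, on every problem obtained by lifting $C$ or $Q$.*

## 4 Applications

Taking $H_3=H_2$ and $B=I$ in (1) gives the split feasibility problem (SFP):

$$\text{find }x\in C\text{ with }Ax\in Q. \tag{21}$$

By Theorem 3.1, Algorithm 4.1 of [4] with $\gamma\in(0,2)$ converges strongly when (21) is consistent and $\operatorname{cone}(AC-Q)$ is a subspace. We now prove the same for Byrne's CQ algorithm [21],

$$x^{k+1}=P_C(x^k-\beta_kA^*s^k),\qquad s^k=Ax^k-P_QAx^k. \tag{22}$$

**Theorem 4.1** *Let (21) be consistent and let $\operatorname{cone}(AC-Q)$ be a subspace. Suppose that $\inf\beta_k>0$, and that $\beta_k\|A^*s^k\|^2\le\gamma\|s^k\|^2$ for all $k$ and some $\gamma\in(0,2)$. Then the sequence (22) converges strongly to a solution.*

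*Proof* After discarding the first iterate, we may assume that all $x^k$ lie in $C$. Give $H_1\times H_2$ the equivalent Hilbert norm

$$\|(x,y)\|^2=\|x\|^2+\|Ax-y\|^2.$$

Put $K(x,y)=Ax-y$, $z^k=(x^k,Ax^k)$, $w^k=(x^k,P_QAx^k)$ and $r_k=\|s^k\|$. Then $\|Kw^k\|=\|z^k-w^k\|=r_k$.

For $u=(a,b)\in C\times Q$, Lemma 2.1 gives $\langle s^k,Ax^k-Aa\rangle\ge r_k^2-r_k\|Ku\|$. Hence

$$\|x^{k+1}-a\|^2\le\|x^k-a\|^2-(2-\gamma)\beta_kr_k^2+2\beta_kr_k\|Ku\|.$$

Since $\|z^k-u\|^2=\|x^k-a\|^2+\|Ku\|^2$, the sequence $(z^k)$ is admissible with $\tau_k=(2-\gamma)\beta_k$ and $\lambda=2/(2-\gamma)$. Apply Proposition 3.1(ii). □

The theorem covers constant stepsizes with $0<\beta\|A\|^2<2$. Applied to $(S,\{0\},K)$ in place of $(C,Q,A)$, it covers iteration (2) with $0<\beta\|K\|^2<2$ under (7). The choice $A=I$, $\beta_k=1$ gives the following extension of von Neumann's theorem.

**Corollary 4.1** *Let $C$ and $Q$ be closed convex subsets of a Hilbert space with $C\cap Q\neq\emptyset$. If $\operatorname{cone}(C-Q)$ is a subspace, then $(P_CP_Q)^kx$ converges strongly to a point of $C\cap Q$ for every $x$.*

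The conclusion of [4] proposes the study of inertial methods. The reflection argument extends to FISTA [22], although its iterates need not be Fejér monotone.

Let $S$ be any nonempty closed convex subset of a Hilbert space, let $K$ be a bounded linear operator into a Hilbert space, and put $f(z)=\frac12\|Kz-b\|^2$. Take $\beta>0$ with $\beta\|K\|^2\le1$. Starting from $\bar z^1=z^0$, define

$$z^k=P_S(\bar z^k-\beta\nabla f(\bar z^k)),\qquad\bar z^{k+1}=z^k+\frac{t_k-1}{t_{k+1}}(z^k-z^{k-1}). \tag{23}$$

We assume that, for some $\eta>0$,

$$t_1=1,\qquad t_k\ge\max\{1,\eta k\},\qquad t_{k+1}^2-t_{k+1}\le t_k^2. \tag{24}$$

This includes the parameters of Beck and Teboulle [22] and those of Chambolle and Dossal [23].

**Theorem 4.2** *Suppose that $f$ has a minimizer $z^*$ over $S$ and that $\operatorname{cone}(K(S)-Kz^*)$ is a subspace. Under (24), the sequence $(z^k)$ in (23) converges strongly to a minimizer of $f$ over $S$. In particular, with $b=0$, this applies to every consistent SEP satisfying (7).*

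*Proof* All minimizers have the same image under $K$. Move any one of them to the origin, changing $b$ accordingly. Optimality gives $\langle b,Kz\rangle\le0$ on $S$, and equality holds because $\operatorname{cone}K(S)$ is a subspace. So $f(z)-f(0)=\frac12\|Kz\|^2$ on $S$, and the set of minimizers is $\Gamma=S\cap\ker K$.

By (24), $t_{k+1}\le t_k+1$, so $t_k\le k$. For $k\ge1$ put

$$\zeta^k=z^{k-1}+t_k(z^k-z^{k-1}),\qquad E_k(u)=\beta t_k^2\|Kz^k\|^2+\|\zeta^k-u\|^2.$$

The projected gradient inequality [22, Lemma 2.3] states that

$$2\beta\big(f(z^{k+1})-f(v)\big)\le\|\bar z^{k+1}-v\|^2-\|z^{k+1}-v\|^2\qquad(v\in S).$$

Take $v=(1-1/t_{k+1})z^k+u/t_{k+1}$ and multiply by $t_{k+1}^2$. Convexity and (24) give

$$E_{k+1}(u)\le E_k(u)+\beta t_{k+1}\|Ku\|^2\qquad(u\in S). \tag{25}$$

We first recall the weak convergence argument of [24, 25]. For $p\in\Gamma$, the sequence $E_k(p)$ is nonincreasing. So $Kz^k\to0$ and $(\zeta^k)$ is bounded. Since

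$$z^k=(1-1/t_k)z^{k-1}+\zeta^k/t_k,$$

the sequence $(z^k)$ is bounded, and its weak cluster points lie in $\Gamma$. For $p,p'\in\Gamma$, convergence of $E_k(p)-E_k(p')$ shows that $\langle\zeta^k,p-p'\rangle$ converges. By Lemma 2.3, applied with both signs, $\langle z^k,p-p'\rangle$ has the same limit. Hence there is only one weak cluster point.

Take this point as the origin. Then $\langle\zeta^k,p\rangle\to0$ for every $p\in\Gamma$. Write $E_k=E_k(0)$ and $E_\infty=\lim E_k$. The sequence $E_k(p)=E_k-2\langle\zeta^k,p\rangle+\|p\|^2$ decreases to $E_\infty+\|p\|^2$. Therefore

$$2\langle\zeta^k,p\rangle\le E_k-E_\infty\qquad\text{for all }p\in\Gamma. \tag{26}$$

Choose $R>0$ with $z^l\in S_R$ for all $l\ge1$, and let $c>0$ satisfy (8). Pick $q^l\in S_R$ with $Kq^l=-cKz^l$. For $k\le l$, summing (25) gives

$$E_l(q^l)\le E_k(q^l)+c^2\beta l^2\|Kz^l\|^2\le E_k(q^l)+c^2\eta^{-2}E_1.$$

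The point $(q^l+cz^l)/(1+c)$ lies in $\Gamma$. Expanding the last inequality and applying (26) to this point, we obtain

$$2c\langle\zeta^l,z^l\rangle\le(1+c)(E_l-E_\infty)+E_k-E_l-2\langle\zeta^k,q^l\rangle+c^2\eta^{-2}E_1. \tag{27}$$

Let $\omega=\limsup_l\langle\zeta^l,z^l\rangle$. Choose a subsequence that realizes $\omega$ and along which $q^l\rightharpoonup q$. Since $Kq^l\to0$, we have $q\in\Gamma$. In (27), let $l\to\infty$ along this subsequence, and then let $k\to\infty$. This gives $2\omega\le c\eta^{-2}E_1$. By Lemma 2.4, $c$ may be arbitrarily small, so $\omega\le0$.

Finally, the definition of $\zeta^l$ and the inequality $2\langle z^{l-1},z^l\rangle\le\|z^{l-1}\|^2+\|z^l\|^2$ imply

$$\|z^l\|^2\le\Big(1-\frac2{t_l+1}\Big)\|z^{l-1}\|^2+\frac2{t_l+1}\langle\zeta^l,z^l\rangle.$$

Lemma 2.3 gives $\|z^l\|\to0$. □

**Remark 4.1** When $S$ is affine, the cone condition in Theorem 4.2 holds automatically. For the parameters (24), the theorem thus extends the norm convergence of FISTA for affinely constrained least squares [9] to nonaffine constraints. For the methods of this section we prove sufficiency only.

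## 5 Examples

Weak and strong convergence agree in finite dimensions, so we give analytic examples in place of numerical ones.

**Example 5.1** The test problem of [4] uses a ball and a box. For an infinite-dimensional version, let $C$ be a closed ball in $H_1$, let

$$Q=\{y\in L^2(0,1):0\le y\le1\text{ a.e.}\},$$

and let $A$ and $B$ be arbitrary bounded linear operators. The set $Q$ is not compact and has empty interior.

Suppose that some solution $z^*=(x^*,y^*)$ has $x^*\in\operatorname{int}C$ and $\varepsilon\le y^*\le1-\varepsilon$ a.e., with $\varepsilon>0$. For small $c>0$, we have $z^*-c(z-z^*)\in S$ for all $z\in S$. So (7) holds and Theorem 3.1 applies.

**Example 5.2** Let $H_1=H_2=H_3=\ell^2$, let $C=Q=\ell^2_+$, and let $A=B$ be compact and injective. Then $AC-BQ=\operatorname{ran}A$ is a nonclosed subspace, so Theorems 3.1 and 4.2 apply. None of the three earlier kinds of hypothesis holds.

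- The set $S$ is not affine.
- There is no fixed centre, even in the weak sense of Example 5.1 restricted to a ball. For any $x^*\in\ell^2_+$ and $c,\varepsilon>0$, we have $x^*+\varepsilon e_n\in\ell^2_+$, whereas $x^*-c\varepsilon e_n\notin\ell^2_+$ for large $n$.
- The problem is not boundedly regular. Here $\Gamma=\{(x,x):x\in\ell^2_+\}$. The points $(e_n,0)\in S$ have residuals $Ae_n\to0$, but their distance from $\Gamma$ is $1/\sqrt2$.

**Example 5.3** Let $H_1=H_2=H_3=\mathbb R$, $A=B=I$, $C=[0,1]$ and $Q=\{0\}$. Condition (7) fails, although convergence is strong because the dimension is finite. By Theorem 3.2, each version of Algorithm 1.1 converges only weakly on some lifting of this problem. Thus strong convergence can fail even when (1) contains a single scalar equation.

## 6 Conclusion

For a consistent SEP, the four algorithms of Dong and Jiang converge strongly as soon as $\operatorname{cone}(AC-BQ)$ is a subspace, and linearly when that subspace is closed. No weaker condition on the sets $AC$ and $BQ$ guarantees strong convergence. The corresponding condition also suffices for the CQ algorithm, alternating projections and FISTA. We do not know whether the logarithmic decay in (19) can be improved.
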